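# Mergeable Nyström Embeddings for Distributed Compressive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketches made of random features can be computed piece by piece, because the sketches of two datasets add up. Nyström sketches adapt to the data through their landmarks, and for this very reason they cannot be added. In this paper, we ask whether they can still be merged, any number of times, without the size or the error growing. We show that they can. We give a randomized merge rule whose only parameter is the sketch size $m$. For every kernel, dataset and order of the merges, it approximates the mean embedding of the whole dataset with mean squared error at most $\frac{24}{m}\sum_{i>m/8}\sigma_i$, where the $\sigma_i$ are the eigenvalues of the empirical covariance operator. This bound has no logarithmic factor. For every eigenvalue decay it is optimal up to constant factors in the size and the error, even among methods that hold all the data in memory. Variants of the rule handle functions outside the kernel space and have sub-Gaussian errors except with exponentially small probability.

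## 1 INTRODUCTION

Large datasets often arrive as a stream or are split between machines. Compressive learning (Gribonval et al. 2021) suits both situations. It replaces the data by an average of features, and averages over separate pieces can be combined exactly. Chatalic et al. (2022a) proposed to replace the usual random features by Nyström features, built on landmarks taken from the data, and obtained smaller sketches in their experiments. However, their landmarks must be chosen before the averaging starts, and they must represent the entire dataset. Two machines that sketch their own data use different landmarks, and their sketches cannot be added. We ask whether this loss is a necessary price of adaptivity. In the language of Agarwal et al. (2013), are Nyström sketches *mergeable*?

Previous works on the accuracy of such sketches assume access to the whole distribution or dataset. Leverage score sampling reaches squared error $O(\lambda)$ with a number of landmarks equal to the effective dimension $\mathcal N(\lambda)$ times a logarithm (Bach 2017; Chatalic et al. 2025); see Chatalic et al. (2022b) for uniform sampling and Belhadji et al. (2020) for volume sampling. Nonnegative weights are studied by Hayakawa et al. (2022) and Hayakawa (2026). Sets of landmarks can be merged (Calandriello et al. 2017), but computing the sketch on the resulting landmarks takes another pass over the data.

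Generic merge-and-reduce schemes keep one summary per dyadic scale, which multiplies the size by the number of scales. Logarithmic factors also appear in the recursive compression of Shetty et al. (2022). For errors decaying like $1/m$, the overhead can be reduced to iterated logarithms (Karnin et al. 2016; Karnin and Liberty 2019), but these guarantees do not adapt to the spectrum of the data.

In this work, we keep a single set of $m$ weighted landmarks and merge by a random walk on the weights. We show that $m=O(\mathcal N(\lambda))$ suffices for any sequence of merges. To our knowledge, no mergeable summary with this guarantee was known. Random walks on weights are a classical tool in survey sampling and discrepancy theory (Deville and Tillé 2004; Lovett and Meka 2015). With all the data at hand, a mean squared error like ours can be derived from the rounding method of Bansal (2019), by keeping the leading principal components fixed. A merge does not know the principal components of the final dataset. Our main observation is that a walk which is isotropic in the feature space does not need to know them.

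Section 2 formalizes the question and Section 3 describes the merge rule. We state our guarantees in Section 4 and apply them in Section 5. All proofs are in the supplementary material.

## 2 FROM ADDITIVE SKETCHES TO MERGEABLE SKETCHES

We recall Nyström sketches in Section 2.1 and define merging in Section 2.2.

### 2.1 Mean Nyström embeddings

Let $\kappa(\mathbf x,\mathbf y)=\langle\Phi(\mathbf x),\Phi(\mathbf y)\rangle_{\mathcal F}$ be a positive definite kernel on $\mathcal X$, where $\mathcal F$ is a Hilbert space. We write $f(\mathbf x)=\langle f,\Phi(\mathbf x)\rangle_{\mathcal F}$ for $f\in\mathcal F$, and $\mathcal A(\mu)\triangleq\int\Phi\,d\mu$ for the mean embedding of a measure $\mu$. The dataset $\mathbf x_1,\dots,\mathbf x_n$ has empirical distribution $\pi_n$.

Given landmarks $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_m$ with kernel matrix $\mathbf K_m$, the Nyström sketch of $\mu$ is

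$$\mathcal A_m(\mu)\triangleq\mathbf K_m^{-1/2}\Big[\int\kappa(\tilde{\mathbf x}_j,\mathbf x)\,d\mu(\mathbf x)\Big]_{1\le j\le m},$$

with a pseudo-inverse if needed. If $P_m$ is the orthogonal projection onto the span of the embedded landmarks, then $\|\mathcal A_m(\mu)\|_2=\|P_m\mathcal A(\mu)\|_{\mathcal F}$ (Chatalic et al. 2022a, Lemma 3.1).

**Sketches as weighted landmarks** Any sketch can be written $\tilde{\mathbf s}=\mathcal A_m(\tilde\pi)$ for a signed measure $\tilde\pi$ supported on the landmarks, and we store it in this form. Its error $\mathcal E\triangleq\mathcal A(\tilde\pi-\pi_n)$ satisfies

$$\|\mathcal E\|_{\mathcal F}^2=\|\tilde{\mathbf s}-\mathcal A_m(\pi_n)\|_2^2+\|P_m^\perp\mathcal A(\pi_n)\|_{\mathcal F}^2.\tag{1}$$

A bound on $\mathcal E$ thus controls both the distance to the exact Nyström sketch of the full dataset and the quality of the landmarks.

### 2.2 Merging

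A *summary* of a set of indices $B\subset\{1,\dots,n\}$ is a family of weights $(w_i)_{i\in B}$, at most $m$ of which are nonzero. Only the nonzero weights and the corresponding samples, called landmarks, are stored. A single sample is summarized by the weight $1$.

A *merge rule* takes the summaries of two disjoint sets, and nothing else, and returns a summary of their union. The merges may occur in any order, and the choice of the next merge may depend on earlier outcomes. Streaming and distributed computation are special cases. After the last merge we set

$$\tilde\pi\triangleq\frac1n\sum_{i=1}^n w_i\,\delta(\mathbf x_i).$$

The obvious rule is to add the two embeddings, keep $m$ of the landmarks, and project onto their span. It can fail however the landmarks are selected.

**Example 1** (Merging by projection)**.** *Take $\kappa(\mathbf x,\mathbf y)=1+\mathbf 1_{\mathbf x=\mathbf y}$ and $n=2^Lm$ distinct samples, and merge blocks of size $m$ along a balanced tree. Projecting $2m$ landmarks of weight $w$ onto any $m$ of them gives equal weights $w(2m+1)/(m+1)$. The final measure $\tilde\pi$ has mass $(1-\frac1{2m+2})^L$, so*

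$$\|\mathcal E\|_{\mathcal F}\ge1-\Big(1-\frac1{2m+2}\Big)^L,$$

*and the right-hand side tends to $1$ as $L\to\infty$. Uniform weights on any $m$ samples have error at most $m^{-1/2}$.*

## 3 MERGING BY RANDOM WALKS

From now on, $m=2\ell$ is even and $m\ge10$. All weights will be nonnegative.

### 3.1 The merge rule

The rule pools the landmarks of the two summaries. It then moves mass at random between landmarks of small weight until enough weights have vanished.

---

**Algorithm 3.1:** Merging two Nyström sketches

**Input:** Two summaries with at most $m=2\ell$ landmarks each
**Output:** A summary with at most $m$ landmarks

1. Pool the weighted landmarks and let $W$ be their total weight. Call a landmark *light* if its current weight is at most $W/\ell$;
2. While more than $m$ landmarks remain:
   - choose an *active set* $I$ of $\ell+1$ light landmarks, keeping those of the previous active set that remain and are still light;
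   - apply a random move to the weights $\mathbf w_I$ (Section 3.2);
   - discard the landmarks of weight zero.

---

Fewer than $\ell$ landmarks have weight above $W/\ell$, so an active set always exists. Every move has mean zero, preserves the total weight, and leaves the active weights in $[0,2W/\ell]$.

**Complexities** With the first scheme below, a merge takes $O(m^2)$ kernel evaluations and an expected $O(m^3)$ arithmetic operations (Appendix A). A stream read in blocks of $m$ samples therefore costs $O(m^2+md)$ per sample when a kernel evaluation costs $O(d)$. This is the cost of one evaluation of the Nyström feature map. We make no running time claim for the other two schemes.

### 3.2 Moving schemes

Let $\mathbf K_I$ be the kernel matrix of the active set, and suppose that the points $(\Phi(\mathbf x_i))_{i\in I}$ are affinely independent. Choose $\mathbf G\in\mathbb R^{I\times\ell}$, with rows $\mathbf g_i^T$, such that

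$$\mathbf 1^T\mathbf G=0,\qquad\mathbf G^T\mathbf K_I\mathbf G=\mathbf I_\ell.\tag{2}$$

Adding $\mathbf G\boldsymbol\xi$ to $\mathbf w_I$ preserves the total weight and changes $\sum_iw_i\Phi(\mathbf x_i)$ by

$$Q\boldsymbol\xi\triangleq\sum_{i\in I}(\mathbf g_i^T\boldsymbol\xi)\,\Phi(\mathbf x_i).$$

By (2), $Q:\mathbb R^\ell\to\mathcal F$ is an isometry. For a matrix $0\preceq\mathbf S\preceq\mathbf I_\ell$, we write $u_i\triangleq\mathbf g_i^T\mathbf S\mathbf g_i$.

**Lemma 3.1:** *There is a matrix $0\prec\mathbf S\preceq\mathbf I_\ell$, obtained by minimizing a smooth convex function of $\ell+1$ variables, such that*

$$\operatorname{tr}\mathbf S=\frac{3\ell-1}4,\qquad\mathbf G\mathbf S\mathbf G^T\preceq4\operatorname{diag}(u_i)_{i\in I}.\tag{3}$$

The second property is the sub-isotropy condition of Bansal (2019). We obtain it by a scaling argument in the spirit of Forster (2002).

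For $\mathbf v\ne0$, let $c(\mathbf v)\triangleq\max_{i\in I}|v_i|/w_i$. To *jump along* $\mathbf v$ means to add $\pm\mathbf v/c(\mathbf v)$ to $\mathbf w_I$, with a uniform random sign. A jump leaves each $w_i$ between zero and twice its former value, and it cancels a weight with probability at least $1/2$. We consider three schemes.

- **Isotropic jump** Set $\mathbf S=\mathbf I_\ell$. Draw a column $\mathbf v$ of $\mathbf G$ with probability proportional to $c(\mathbf v)^2$ and jump along it. If the active points are affinely dependent, jump instead along any $\mathbf v\neq0$ with $\mathbf 1^T\mathbf v=0$ and $\mathbf K_I\mathbf v=0$. This *null move* is a Carathéodory step and leaves the embedding unchanged.
- **Balanced jump** Take $\mathbf S$ from Lemma 3.1 and proceed in the same way with the columns of $\mathbf G\mathbf S^{1/2}$.
- **Balanced diffusion** Take $\mathbf S$ from Lemma 3.1. Run $d\mathbf w_I=\mathbf G\mathbf S^{1/2}d\mathbf B_t$, where $\mathbf B$ is a standard Brownian motion, until an active weight reaches $0$ or $2W/\ell$.

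Except for null moves, the increment of $\mathbf w_I$ is $\mathbf G\boldsymbol\xi$ where, conditionally on the past,

$$\mathbf E\boldsymbol\xi=0,\qquad\mathbf E\boldsymbol\xi\boldsymbol\xi^T=\theta\,\mathbf S.\tag{4}$$

We call $\theta$ the *duration* of the move. For a jump, $1/\theta$ is the sum of $c(\mathbf v)^2$ over the columns. For a diffusion, $\theta$ is the expected exit time, which is finite because the region is bounded. Null moves have duration zero.

### 3.3 Isotropic moves adapt to every subspace

None of the schemes refers to a low-dimensional approximation of the data. The next lemma compares them with all such approximations at once.

**Lemma 3.2:** *Let $V\subset\mathcal F$ be a finite-dimensional subspace and $\rho_i\triangleq\operatorname{dist}(\Phi(\mathbf x_i),V)$. For every $0\preceq\mathbf S\preceq\mathbf I_\ell$ and every $J\subset I$,*

$$\sum_{i\in J}\rho_i\sqrt{u_i}\ \ge\ \operatorname{tr}\mathbf S-\dim V-|I\setminus J|.\tag{5}$$

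By (4), $u_i$ is the variance of $w_i$ per unit of duration. So if the landmarks lie close to a low-dimensional subspace, their weights must move fast compared with the embedding.

## 4 THEORETICAL ANALYSIS

Section 4.1 introduces the quantities in our bounds. The guarantees follow in Section 4.2, and Section 4.3 explains why errors do not accumulate.

### 4.1 Setting and assumptions

The dataset is arbitrary and fixed, and the kernel need not be bounded. Probabilities refer to the random moves. Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $\frac1n\sum_i\Phi(\mathbf x_i)\otimes\Phi(\mathbf x_i)$, and define

$$\lambda_m\triangleq\frac1m\sum_{i>m/8}\sigma_i=\frac1m\min_{\dim V\le m/8}\ \frac1n\sum_{i=1}^n\operatorname{dist}(\Phi(\mathbf x_i),V)^2,\tag{6a}$$

$$\bar\rho_m\triangleq\min_{\dim V\le m/8}\ \frac1n\sum_{i=1}^n\operatorname{dist}(\Phi(\mathbf x_i),V).\tag{6b}$$

By the Cauchy–Schwarz inequality, $\bar\rho_m^2/m\le\lambda_m$. The gap is large when a few outliers dominate the spectral tail.

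**Assumption 1** (Balanced schemes only)**.** *The kernel matrix of the dataset is invertible.*

This can be enforced by adding an arbitrarily small $\eta>0$ to the diagonal of every kernel matrix used by the algorithm. The bounds below then hold for the original kernel, with $\lambda_m+\eta/m$ and $\bar\rho_m+\sqrt\eta$ in place of $\lambda_m$ and $\bar\rho_m$ (Appendix B.3).

### 4.2 Main result

**Theorem 4.1 (Main result):** *Let $m\ge10$ be even. Fix a kernel and a dataset, and merge the samples in any order using Algorithm 3.1. Then $\tilde\pi$ is a probability distribution supported on at most $m$ samples, and $\mathbf E\tilde\pi=\pi_n$. Moreover:*

- *for the isotropic jump, and for both balanced schemes under Assumption 1,*

$$\mathbf E\|\mathcal E\|_{\mathcal F}^2\le24\,\lambda_m,\tag{7a}$$

$$\mathbf E\langle f,\mathcal E\rangle_{\mathcal F}^2\le\frac{48\,\lambda_m}m\|f\|_{\mathcal F}^2\qquad\forall f\in\mathcal F;\tag{7b}$$

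- *for both balanced schemes under Assumption 1, and every function $\varphi:\mathcal X\to\mathbb R$,*

$$\mathbf E\Big(\int\varphi\,d(\tilde\pi-\pi_n)\Big)^2\le\frac{64}m\inf_{f\in\mathcal F}\Big(\|\varphi-f\|_{L^2(\pi_n)}^2+\lambda_m\|f\|_{\mathcal F}^2\Big);\tag{8}$$

- *for the balanced diffusion under Assumption 1,*

$$\mathbf P\Big(\|\mathcal E\|_{\mathcal F}>\frac{363\,\bar\rho_m}{\sqrt m}\Big)\le2e^{-m/256},\tag{9a}$$

*and $\mathcal E$ coincides, with probability at least $1-e^{-m/256}$, with a random vector $\mathcal E'$ such that*

$$\mathbf E\exp\langle f,\mathcal E'\rangle_{\mathcal F}\le\exp\Big(\frac12\Big(\frac{256\,\bar\rho_m}m\Big)^2\|f\|_{\mathcal F}^2\Big)\qquad\forall f\in\mathcal F.\tag{9b}$$

These bounds depend only on the final dataset. Neither the number of merges nor their order appears, and the pieces may have entirely different distributions.

The right-hand side of (8) is the value of a kernel ridge regression. The merged summary thus integrates any function as well as $m$ independent samples helped by the best regularized control variate, up to a constant. Harshaw et al. (2024) proved a bound of this form for splitting a fully known dataset in two.

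We next show that access to all the data does not allow a better dependence on the spectrum. Related lower bounds for integration are due to Hinrichs et al. (2022).

**Proposition 4.1:** *Let $s_1\ge s_2\ge\dots\ge0$ have finitely many nonzero terms, and let $m\ge1$. There are a kernel and a dataset with $\sigma_i\le s_i$ for all $i\ge2$, such that every signed measure $\nu$ with at most $m$ atoms satisfies*

$$\|\mathcal A(\nu-\pi_n)\|_{\mathcal F}^2\ge\frac1{8(m+1)}\sum_{i>2m}s_i.$$

### 4.3 Idea of the proof

Adding up a worst-case bound for each merge would give a bound that grows with the number of merges. We charge the error to the samples instead.

Follow the weight $w_i$ of one sample through the entire computation. It is a nonnegative martingale that starts at $1$ and never exceeds $4n/m$ when $n>m$. Its expected total quadratic variation is therefore at most $4n/m$, however many merges it takes part in.

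Now let $V$ be the principal subspace of the final dataset. By Lemma 3.2, the variance that a move adds to the embedding is at most a constant times the variance that it adds to the weights, where the weight $w_i$ is counted with the factor $\rho_i^2$. Summing over the moves gives (7a). For (9a) and (9b), we replace quadratic variation by a concave function of the weights, whose fluctuations are controlled by (3).

## 5 APPLICATIONS

**Compressive learning** Let the samples be drawn i.i.d. from $\pi$, with $\|\Phi(\mathbf x)\|_{\mathcal F}\le K$ for all $\mathbf x$, $\Phi$ measurable and $\mathcal F$ separable. Let $\Sigma=\int\Phi\otimes\Phi\,d\pi$ and $\mathcal N(\lambda)=\operatorname{tr}(\Sigma(\Sigma+\lambda I)^{-1})$.

Consider a risk $\mathcal R(p,h)$, its excess risk $\mathrm{ER}$, and the semi-norm $\|p-q\|_{\mathcal L}=\sup_h|\mathcal R(p,h)-\mathcal R(q,h)|$. As in Assumption 3 of Chatalic et al. (2022a), let $\mathfrak S$ be a model set such that

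$$\|p-q\|_{\mathcal L}\le C_{\mathcal F}\|\mathcal A(p-q)\|_{\mathcal F}\qquad\forall p,q\in\mathfrak S.\tag{10}$$

Assuming that the minimizers exist, we learn from the summary by

$$\hat\pi\in\arg\min_{p\in\mathfrak S}\|\mathcal A(p-\tilde\pi)\|_{\mathcal F},\qquad\hat h\in\arg\min_h\mathcal R(\hat\pi,h).$$

The square of the first objective is the usual moment-matching cost $\|\mathcal A_m(p)-\tilde{\mathbf s}\|_2^2$ plus $\|P_m^\perp\mathcal A(p)\|_{\mathcal F}^2$, which depends only on $p$ and the landmarks.

**Corollary 5.1:** *Let $\lambda>0$ and let $m\ge\max(10,16\mathcal N(\lambda))$ be even. With isotropic jumps and any order of the merges, $\mathbf E\|\mathcal E\|_{\mathcal F}^2\le3\lambda$ and*

$$\mathbf E\,\mathrm{ER}(\pi,\hat h)\le\inf_{q\in\mathfrak S}\Big(2\|\pi-q\|_{\mathcal L}+4C_{\mathcal F}\|\mathcal A(\pi-q)\|_{\mathcal F}\Big)+4C_{\mathcal F}\Big(\frac K{\sqrt n}+\sqrt{3\lambda}\Big).$$

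For $\lambda=K^2/n$, the price of merging has the order of the sampling error. For comparison, Theorem 4.1 of Chatalic et al. (2022a) has no $\sqrt\lambda$ term and holds with high probability. It uses on the order of $\mathcal N(\lambda)\log n$ landmarks chosen before sketching, together with a compatibility assumption between $\mathfrak S$ and $\Sigma$.

**Kernel density estimation** If $\kappa(\mathbf x,\mathbf x)\le1$, then $m\lambda_m\le1$. By (7b), each value of the kernel density estimate is preserved with root mean squared error at most $7/m$, in any dimension. The diffusion gives a uniform version.

**Corollary 5.2:** *Let $\kappa(\mathbf x,\mathbf y)=\exp(-\|\mathbf x-\mathbf y\|^2/2)$ on $\mathbb R^d$, let the samples be distinct, and fix a ball $\mathcal B$ of radius $R$ and $\delta\in(0,1)$. For the balanced diffusion, with probability at least $1-\delta-e^{-m/256}$,*

$$\sup_{\mathbf y\in\mathcal B}\Big|\int\kappa(\mathbf y,\cdot)\,d(\tilde\pi-\pi_n)\Big|\le\frac{C\bar\rho_m}m\sqrt{d\log(2+R)+\log(1/\delta)},$$

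*where $C$ is a universal constant and $\bar\rho_m\le1$.*

For fixed $R$ and a fixed failure probability, accuracy $\varepsilon\le1$ needs $O(\sqrt d/\varepsilon)$ landmarks. This removes the iterated-logarithmic overhead in the mergeable construction of Karnin and Liberty (2019).

**Frequency counts** For $\kappa(\mathbf x,\mathbf y)=\mathbf 1_{\mathbf x=\mathbf y}$, the quantity $\bar\rho_m$ is at most the fraction of samples outside the $\lfloor m/8\rfloor$ most frequent values. The scale $\bar\rho_m/m$ in (9b) is then that of the tail guarantees for counter summaries (Berinde et al. 2010). Unbiased summaries of counts are given by Cohen et al. (2011) and Ting (2018). Theorem 4.1 can be read as an analogue of these results for arbitrary kernels.

## 6 CONCLUSION AND PERSPECTIVES

We have shown that Nyström sketches can be merged in any order, with an error governed by the spectrum of the final dataset. Adaptivity is therefore compatible with one-pass and distributed sketching.

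Our guarantees concern the mean embedding. We do not claim that the final landmarks approximate the whole covariance operator. The constants have not been optimized, and the behavior of the algorithm in finite precision remains to be studied. We also leave open whether (9a) can be achieved at the cost of the isotropic jump, and whether a deterministic rule that sees only kernel values and weights can achieve (7a).

# Supplementary Material

## A COMPUTING THE MOVES

**Termination** A merge has to remove at most $m$ landmarks. Each jump removes one with probability at least $1/2$, so the expected number of jumps is at most $2m$. Each diffusion move either removes a landmark or raises its weight to $2W/\ell$. A landmark that is no longer light does not move again during that merge. Hence all three schemes terminate almost surely.

**Cost of isotropic jumps** We compute the kernel matrix of the pooled landmarks once. We then maintain an affinely independent subset $I_0\subset I$, with a basis of the zero-sum vectors on $I_0$ that is orthonormal for the kernel matrix.

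To insert $j$, we orthogonalize $\mathbf e_j-\mathbf e_i$ against this basis, for some $i\in I_0$; nothing is needed if $I_0$ is empty. If the result has kernel norm zero, it provides a null move and the insertion is postponed. Otherwise we normalize it and append it. To delete $j$, we apply a Householder reflection to the basis so that at most one vector has a nonzero $j$-th entry, and discard that vector.

Each of these operations, and each jump, takes $O(m^2)$ operations in exact arithmetic. During a merge, each landmark is inserted and deleted at most once, and each move causes at most one postponed insertion. The expected total is $O(m^3)$.

## B PROOFS

### B.1 Proofs of Section 3

**Proof of Lemma 3.1:** For $\mathbf t\in\mathbb R^I$, let

$$\psi(\mathbf t)=\log\det\Big(\mathbf I_\ell+\sum_{i\in I}e^{t_i}\mathbf g_i\mathbf g_i^T\Big)-\frac14\sum_{i\in I}t_i.$$

By the Cauchy–Binet formula, the determinant equals $\sum_{J\subset I}\gamma_J\exp(\sum_{i\in J}t_i)$, where $\gamma_J\ge0$ is the Gram determinant of $(\mathbf g_i)_{i\in J}$ and $\gamma_\emptyset=1$. In particular $\psi$ is convex.

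By (2), $\mathbf G$ has rank $\ell$ and its left kernel is spanned by $\mathbf 1$. Hence $\gamma\triangleq\min_{J\ne I}\gamma_J$ is positive. Since

$$\max_{J\ne I}\sum_{i\in J}t_i\ge\frac12\sum_{i\in I}\max(t_i,0),$$

we get $\psi(\mathbf t)\ge\log\gamma+\frac14\|\mathbf t\|_1$. So $\psi$ has a minimizer $\mathbf t$.

Put $\mathbf D=\operatorname{diag}(e^{t_i})$ and $\mathbf S=(\mathbf I_\ell+\mathbf G^T\mathbf D\mathbf G)^{-1}$. The first-order conditions read $e^{t_i}u_i=1/4$ for all $i$. Thus

$$\operatorname{tr}\mathbf S=\ell-\operatorname{tr}(\mathbf S\mathbf G^T\mathbf D\mathbf G)=\ell-\frac{\ell+1}4.$$

Finally, any matrix $\mathbf M$ satisfies $\mathbf M(\mathbf I+\mathbf M^T\mathbf M)^{-1}\mathbf M^T\preceq\mathbf I$. Taking $\mathbf M=\mathbf D^{1/2}\mathbf G$ gives $\mathbf G\mathbf S\mathbf G^T\preceq\mathbf D^{-1}=4\operatorname{diag}(u_i)$. ∎

**Proof of Lemma 3.2:** Let $T=Q\mathbf S^{1/2}$, which has norm at most $1$, and let

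$$Z=\{\mathbf z\in\mathbb R^\ell:\ T\mathbf z\perp V,\ \ \mathbf g_i^T\mathbf S^{1/2}\mathbf z=0\ \text{ for all }i\in I\setminus J\}.$$

The codimension of $Z$ is at most $\dim V+|I\setminus J|$. For $\mathbf z\in Z$, the definition of $Q$ gives

$$\mathbf z^T\mathbf S\mathbf z=\langle T\mathbf z,T\mathbf z\rangle_{\mathcal F}=\sum_{i\in J}(\mathbf g_i^T\mathbf S^{1/2}\mathbf z)\,\langle P_V^\perp\Phi(\mathbf x_i),T\mathbf z\rangle_{\mathcal F}.$$

Sum this identity over an orthonormal basis of $Z$. Since $\mathbf S\preceq\mathbf I_\ell$, the left-hand side sums to at least $\operatorname{tr}\mathbf S-\operatorname{codim}Z$. By the Cauchy–Schwarz and Bessel inequalities, the right-hand side sums to at most

$$\sum_{i\in J}\|\mathbf S^{1/2}\mathbf g_i\|_2\,\|T^*P_V^\perp\Phi(\mathbf x_i)\|_2\le\sum_{i\in J}\sqrt{u_i}\,\rho_i.\qquad∎$$

### B.2 Proof of the mean square bounds

If $n\le m$, no move occurs and $\tilde\pi=\pi_n$. We assume $n>m$ in the rest of the proof of Theorem 4.1.

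**Proof of (7a), (7b) and (8):** At any time, the current summaries describe disjoint sets of samples, so their weights form one vector $\mathbf w\in\mathbb R^n$. Pooling does not change this vector. Number the moves of the whole computation by $k=1,2,\dots$, and denote the increments by $\Delta_k\mathbf w$ and the durations by $\theta_k$. Both are zero after termination. Let $\mathbf E_k$ be the expectation conditional on everything before move $k$.

The vector $\mathbf w$ is a martingale starting at $\mathbf 1$. Its entries sum to $n$ and stay in $[0,2n/\ell]$, because $W\le n$ in every merge. Hence $\tilde\pi$ is a probability distribution, the final weights satisfy $\mathbf Ew_i=1$, and by orthogonality of martingale increments

$$\mathbf E\sum_k(\Delta_kw_i)^2=\mathbf Ew_i^2-1\le\frac{2n}\ell.\tag{11}$$

Let $V$ attain the minimum in (6a), so that $\dim V\le\ell/4$ and $\sum_i\rho_i^2=2\ell n\lambda_m$. All schemes have $\operatorname{tr}\mathbf S\ge(3\ell-1)/4$. For any move that is not null, Lemma 3.2 with $J=I$ and the Cauchy–Schwarz inequality give

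$$\sum_{i\in I}\rho_i^2u_i\ge\frac{(2\ell-1)^2}{16(\ell+1)}\ge\frac\ell6,$$

where the last step uses $\ell\ge5$. By (4), $\mathbf E_k(\Delta_kw_i)^2=\theta_ku_i$ for $i\in I$. Therefore

$$\frac\ell6\,\theta_k\le\sum_{i=1}^n\rho_i^2\,\mathbf E_k(\Delta_kw_i)^2,$$

and this also holds for null moves. Summing over $k$ and using (11), we obtain

$$\mathbf E\sum_k\theta_k\le\frac6\ell\cdot\frac{2n}\ell\cdot2\ell n\lambda_m=\frac{24\,n^2\lambda_m}\ell.\tag{12}$$

The vector $n\mathcal E=\sum_i(w_i-1)\Phi(\mathbf x_i)$ is the final value of a bounded martingale starting at zero. Its $k$-th increment vanishes for a null move, and otherwise has conditional covariance $\theta_kQ\mathbf SQ^*$. This operator has norm at most $\theta_k$ and trace at most $\ell\theta_k$. Hence (12) yields (7a) and (7b).

For a balanced scheme and any function $\varphi$, (3) and (4) give

$$\mathbf E_k\Big(\sum_i\varphi(\mathbf x_i)\Delta_kw_i\Big)^2\le4\sum_i\varphi(\mathbf x_i)^2\,\mathbf E_k(\Delta_kw_i)^2.$$

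With (11), it follows that

$$\mathbf E\Big(\int\varphi\,d(\tilde\pi-\pi_n)\Big)^2\le\frac{16}m\|\varphi\|_{L^2(\pi_n)}^2.$$

Apply this bound to $\varphi-f$, and (7b) to $f$. The triangle inequality and $(4a+\sqrt{48}\,b)^2\le64(a^2+b^2)$ give (8). ∎

### B.3 Concentration for the balanced diffusion

We use the standard exponential inequality for a continuous local martingale $N$ starting at zero: for $\gamma,y>0$,

$$\mathbf P\Big(\sup_t\big(N_t-\tfrac\gamma2\langle N\rangle_t\big)\ge y\Big)\le e^{-\gamma y}.\tag{13}$$

**Proof of (9a) and (9b):** Run all the diffusion moves one after the other, driven by a single Brownian motion. This defines a continuous martingale $\mathbf w(t)$, which is constant after the almost surely finite time $\tau$ at which the last move ends. The objects $I,\mathbf G,\mathbf S,u_i$ are piecewise constant in time. We first bound $\tau$.

Let $V$ attain the minimum in (6b). Assumption 1 and $n>m$ imply $\bar\rho_m>0$. Set $b=16n\bar\rho_m/\ell$ and

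$$\Psi_t=\sum_{i=1}^n\big(1-e^{-\rho_iw_i(t)/b}\big),\qquad a_i=\frac{\rho_i}be^{-\rho_iw_i(t)/b},\qquad q_t=\sum_{i\in I}a_i^2u_i.$$

We have $\Psi_0\le\sum_i\rho_i/b=\ell/16$. As a function of $w_i\ge0$, the $i$-th term of $\Psi$ has first derivative $a_i$ and second derivative at most $-a_i^2$. For $t\le\tau$, Itô's formula gives

$$\Psi_t\le\Psi_0+N_t-\frac12\int_0^tq_s\,ds,\qquad N_t\triangleq\int_0^t\sum_{i\in I}a_i\,dw_i,$$

and (3) gives $\langle N\rangle_t\le4\int_0^tq_s\,ds$. Consequently

$$\Psi_t+\frac14\int_0^tq_s\,ds\le\frac\ell{16}+N_t-\frac1{16}\langle N\rangle_t.$$

Apply (13) with $\gamma=1/8$ and $y=\ell/16$. With probability at least $1-e^{-\ell/128}$,

$$\Psi_t+\frac14\int_0^tq_s\,ds\le\frac\ell8\qquad\text{for all }t\le\tau.\tag{14}$$

On this event, fix $t<\tau$ and let $J=\{i\in I:e^{-\rho_iw_i(t)/b}\ge1/2\}$. Each index of $I\setminus J$ contributes more than $1/2$ to $\Psi_t$, so $|I\setminus J|\le\ell/4$. Lemma 3.2 gives

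$$\sum_{i\in J}\rho_i\sqrt{u_i}\ge\frac{3\ell-1}4-\frac\ell4-\frac\ell4=\frac{\ell-1}4.$$

Since $a_i\ge\rho_i/(2b)$ on $J$ and $\ell\ge5$,

$$q_t\ge\frac{(\ell-1)^2}{64\,b^2(\ell+1)}\ge\frac\ell{128\,b^2}.$$

Inserting this in (14) at $t=\tau$ shows that $\tau\le t_0\triangleq64b^2$.

Now let $M_t=\sum_i(w_i(t)-1)\Phi(\mathbf x_i)$ and $\mathcal E'=M_{t_0}/n$. We have just shown that $\mathbf P(\mathcal E\ne\mathcal E')\le e^{-m/256}$. The covariation rate of $M$ is $Q\mathbf SQ^*$ before $\tau$ and zero afterwards, so it has norm at most $1$ and trace at most $\ell$. The quadratic variation of $\langle f,M\rangle_{\mathcal F}$ at time $t_0$ is thus at most $t_0\|f\|_{\mathcal F}^2$. Its exponential supermartingale gives

$$\mathbf E\exp\langle f,M_{t_0}\rangle_{\mathcal F}\le\exp(t_0\|f\|_{\mathcal F}^2/2).$$

As $\sqrt{t_0}/n=256\,\bar\rho_m/m$, this proves (9b).

For the norm, consider $y\mapsto(\|y\|_{\mathcal F}^2+\ell t_0)^{1/2}$ on the span of the embedded samples. Its gradient has norm at most $1$ and its Hessian is at most $(\ell t_0)^{-1/2}I$. By Itô's formula,

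$$\|M_{t_0}\|_{\mathcal F}\le\tfrac32\sqrt{\ell t_0}+N'_{t_0},$$

where $N'$ is a continuous martingale starting at zero with $\langle N'\rangle_{t_0}\le t_0$. Hence $N'_{t_0}\le\frac12\sqrt{\ell t_0}$ except with probability $e^{-\ell/8}$. Outside the two exceptional events,

$$\|\mathcal E\|_{\mathcal F}\le\frac{2\sqrt{\ell t_0}}n=\frac{256\sqrt2\,\bar\rho_m}{\sqrt m}.$$

This proves (9a) and completes the proof of Theorem 4.1. ∎

**Removing Assumption 1** Adding $\eta$ to the diagonal amounts to embedding sample $i$ as $(\Phi(\mathbf x_i),\sqrt\eta\,\mathbf e_i)\in\mathcal F\oplus\mathbb R^n$. Its squared distance to $V\oplus\{0\}$ is $\rho_i^2+\eta$, so the quantities in (6a) and (6b) increase by at most $\eta/m$ and $\sqrt\eta$. It remains to apply Theorem 4.1 in the larger space, with test vectors $(f,0)$, and to project the error onto $\mathcal F$.

### B.4 Proofs of Section 5

**Proof of Corollary 5.1:** Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $\lambda$. Each of them contributes more than $1/2$ to $\mathcal N(\lambda)$, so $\dim V\le2\mathcal N(\lambda)\le m/8$. Every other eigenvalue $s$ satisfies $s\le2\lambda s/(s+\lambda)$. Using $V$ in (6a) and averaging over the data gives

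$$\mathbf E\lambda_m\le\frac{\operatorname{tr}(P_V^\perp\Sigma)}m\le\frac{2\lambda\mathcal N(\lambda)}m\le\frac\lambda8.$$

So $\mathbf E\|\mathcal E\|_{\mathcal F}^2\le3\lambda$ by (7a).

The rest is the usual decoding argument (Gribonval et al. 2021). For any $q\in\mathfrak S$, the optimality of $\hat h$, inequality (10) and the optimality of $\hat\pi$ give in turn

$$\begin{aligned}\mathrm{ER}(\pi,\hat h)&\le2\|\pi-\hat\pi\|_{\mathcal L}\\&\le2\|\pi-q\|_{\mathcal L}+2C_{\mathcal F}\|\mathcal A(q-\hat\pi)\|_{\mathcal F}\\&\le2\|\pi-q\|_{\mathcal L}+4C_{\mathcal F}\|\mathcal A(q-\tilde\pi)\|_{\mathcal F}.\end{aligned}$$

We conclude with $\mathcal A(q-\tilde\pi)=\mathcal A(q-\pi)+\mathcal A(\pi-\pi_n)-\mathcal E$ and $\mathbf E\|\mathcal A(\pi-\pi_n)\|_{\mathcal F}^2\le K^2/n$. ∎

**Proof of Corollary 5.2:** Assumption 1 holds because the samples are distinct. The set $\mathcal G=\Phi(\mathcal B)\cup\{0\}$ has diameter at most $\sqrt2$. As $\Phi$ is $1$-Lipschitz, its covering numbers satisfy $N(\varepsilon)\le1+(1+2R/\varepsilon)^d$.

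By (9b), the process $f\mapsto\langle f,\mathcal E'\rangle_{\mathcal F}$ has sub-Gaussian increments with scale $v=256\,\bar\rho_m/m$. For such a process, Dudley's inequality (Vershynin 2018, Theorem 8.1.6) bounds the oscillation over $\mathcal G$ by

$$Cv\Big(\int_0^{\sqrt2}\sqrt{\log N(\varepsilon)}\,d\varepsilon+\sqrt{\log(2/\delta)}\Big)$$

with probability at least $1-\delta$. The integral is $O(\sqrt{d\log(2+R)})$, and $\mathcal E=\mathcal E'$ except with probability $e^{-m/256}$. Taking $V=\{0\}$ in (6b) gives $\bar\rho_m\le1$. ∎

## C PROOF OF Proposition 4.1

Let $n_j=2^{j+1}m$, and choose $L\ge0$ with $s_{n_L}=0$. Both $\mathcal X$ and the dataset consist of $n=n_L$ distinct points. For $0\le j\le L$, take nested partitions $\mathcal P_j$ of $\mathcal X$ into $n_j$ cells of equal size. Define

$$a_j=n_j(s_{n_j}-s_{n_{j+1}})\ge0,\qquad a=\sum_{j=0}^La_j,$$

$$\kappa(\mathbf x,\mathbf y)=a+\sum_{j=0}^La_j\,\mathbf 1\{\mathbf x,\mathbf y\text{ lie in the same cell of }\mathcal P_j\}.$$

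The kernel matrix divided by $n$ has the same nonzero eigenvalues as the empirical covariance operator. It equals

$$a\,\Pi+\sum_j(s_{n_j}-s_{n_{j+1}})\Pi_j,$$

where $\Pi$ projects onto the constant vectors and $\Pi_j$ onto the vectors that are constant on each cell of $\mathcal P_j$. These projections are nested, and $\Pi_j$ has rank $n_j$. For $2\le i\le n$, we thus have $\sigma_i=s_{n_j}\le s_i$, where $j$ is the least index with $n_j\ge i$. Summation by parts gives

$$a\ge\frac12\sum_{j=0}^Ln_js_{n_j}\ge\frac12\sum_{i>2m}s_i.$$

Let $\nu$ have at most $m$ atoms and total mass $t$. Then

$$\|\mathcal A(\nu-\pi_n)\|_{\mathcal F}^2=\sum_{j=0}^La_j\Big[(1-t)^2+\sum_{C\in\mathcal P_j}\Big(\nu(C)-\frac1{n_j}\Big)^2\Big].$$

In the inner sum, keep only $m$ cells that together contain all the atoms. Two applications of the Cauchy–Schwarz inequality bound each bracket from below by

$$(1-t)^2+\frac{(t-m/n_j)^2}m\ge\frac{(1-m/n_j)^2}{m+1}\ge\frac1{4(m+1)}.$$

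Combining this with the lower bound on $a$ proves the claim. ∎
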